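# The Price of Regression in Linearly-Parameterized MDPs with Redundant Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with linear features usually relies on regressing next-state values on features. With suitable weights, this is minimax optimal when the anchor state-action pairs are linearly independent, and also in the worst case over all $d$-dimensional features. This paper asks whether regression is optimal for a *given* anchor set that has more anchors than dimensions. It is not. Let $H=1/(1-\gamma)$ be the effective horizon. We construct anchor sets for which $\widetilde O(dH^3/\varepsilon^2)$ calls to a generative model suffice to learn an $\varepsilon$-optimal policy, while least squares needs $\Omega(dH^{3.5}/\varepsilon^2)$ calls. The lower bound persists when an oracle supplies the design, the weights and the optimal value function. The faster algorithm predicts the binary digits of the next-state value separately. We also prove that this gap is the largest possible: on every set of $K$ anchors, variance-weighted least squares is within a factor $\widetilde O(\min\{\sqrt H,\sqrt d,\log K\})$ of the minimax sample complexity. Both results hold for $\varepsilon\lesssim d^{-1/2}$.

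## 1 Introduction

The basic statistical task in reinforcement learning (RL) is the Bellman backup: given a value function, estimate its expectation at the next state. When state-action pairs are described by features, there are two ways to proceed.

- *Regression* treats each sampled next-state value as a noisy measurement of its mean, and combines the measurements linearly.
- *Classification* estimates the probabilities of events involving the next-state value, and then assembles the mean.

For linear transition models, existing theory gives little reason to go beyond regression. Suppose that every feature vector is a convex combination of $K$ linearly independent anchors. Wang, Yan and Fan [WYF21] and Cui and Yang [CY20] showed that planning with linear combinations of the empirical anchor transitions takes $\widetilde O(KH^3/\varepsilon^2)$ samples, which matches the lower bound in [YW19]. For linear MDPs with arbitrary $d$-dimensional features, variance-weighted regression takes $\widetilde O(d^2H^3/\varepsilon^2)$ samples [Kit+23], which matches the worst-case lower bound in [WGKS22].

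Between these cases lie the models with *redundant* anchors, where $K>d$. Appendix D of [WYF21] handles them by padding the features to dimension $K$. This discards the linear relations among the anchors. If the relations are kept, each transition has many unbiased representations, and the learner must choose among them. This leads to our question:

> *For a given set of anchors, does some choice of samples and weights always make regression nearly minimax optimal? If not, how much can regression lose?*

**Our contributions.** We determine the largest loss up to logarithmic factors.

- We exhibit anchor sets on which a classification method needs $\widetilde O(dH^3/\varepsilon^2)$ samples, whereas every unbiased linear regression needs $\Omega(dH^{3.5}/\varepsilon^2)$.
- We prove that on every anchor set, the best regression exceeds the minimax sample complexity by a factor of at most $\widetilde O(\min\{\sqrt H,\sqrt d,\log K\})$.

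To our knowledge, this is the first polynomial separation between optimally weighted regression and the minimax rate in linear transition models.

## 2 Problem formulation

Throughout, $c$ and $C$ denote positive universal constants. The notation $\widetilde O$ hides powers of $\log(dH/\varepsilon)$, but never of $\log K$.

**Discounted MDPs.** We consider finite MDPs $(\mathcal S,\mathcal A,P,r,\gamma)$ with known rewards in $[0,1]$ and $H=(1-\gamma)^{-1}\ge2$. We write $V^\pi$ for the value of a deterministic policy $\pi$, and $V^\star,Q^\star,\pi^\star$ for the optimal value function, Q-function and policy. A policy is $\varepsilon$-optimal if $\|V^\star-V^\pi\|_\infty\le\varepsilon$.

We allow *terminal* states. These are known to be absorbing, so their values are known. Our lower bounds use two of them, which amounts to two additional anchors in the formulation of [WYF21].

**Linear transition model.** An *anchor set* is a set $\mathcal K$ of $K$ vectors that spans $\mathbb R^d$, $d\ge2$, and lies in an affine hyperplane missing the origin. Constants are therefore linear functions on $\Phi=\operatorname{conv}\mathcal K$.

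**Definition 1.** The class $\mathcal M(\mathcal K,\gamma)$ consists of the MDPs with a known feature map on the nonterminal pairs such that:

1. every $\phi(s,a)$ lies in $\Phi$, and every anchor is the feature of some pair;
2. $P(\cdot|s,a)=\Psi\phi(s,a)$ for an unknown matrix $\Psi$.

This is the model of [YW19, WYF21] without linear independence of the anchors. For $\phi\in\Phi$, let $P_\phi f$ and $\operatorname{Var}_\phi f$ be the mean and variance of $f$ under $\Psi\phi$.

A generative model returns an independent next state from any queried pair. The *minimax sample complexity* $n^\star(\mathcal K,\gamma,\varepsilon)$ is the least $n$ such that some algorithm, making at most $n$ adaptive queries, finds an $\varepsilon$-optimal policy with probability at least $0.99$ on every MDP in $\mathcal M(\mathcal K,\gamma)$.

**Regression methods.** We give regression an oracle, so that its failures cannot be blamed on poor tuning.

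**Definition 2.** A *regression method* of size $n$ first chooses anchors $\phi_1,\dots,\phi_n$ and vectors $\lambda_1,\dots,\lambda_n\in\mathbb R^d$ with $\sum_t\lambda_t\phi_t^\top=I$. This choice may be random and may use full knowledge of the MDP. The method then draws independent states $s_t\sim\Psi\phi_t$ and sets
$$\widehat P_\phi f=\sum_{t=1}^n\langle\phi,\lambda_t\rangle f(s_t).$$
It returns a function $V$, computed by any rule, and a policy $\widehat\pi$ that is greedy for $r+\gamma\widehat PV$. It *succeeds* if $\|V-V^\star\|_\infty\le\varepsilon$ and $\widehat\pi$ is $\varepsilon$-optimal.

Let $n^{\rm reg}(\mathcal K,\gamma,\varepsilon)$ be the least $n$ such that every MDP in $\mathcal M(\mathcal K,\gamma)$ admits a regression method of size at most $n$ that succeeds with probability at least $0.99$.

**Example 1 (Independent anchors).** If $K=d$, the empirical kernel of [WYF21, Algorithm 1] has the form in Definition 2.

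**Example 2 (Weighted least squares).** Given $\omega:\mathcal K\to(0,\infty)$, take
$$\Sigma=\frac1n\sum_t\frac{\phi_t\phi_t^\top}{\omega(\phi_t)},\qquad \lambda_t=\frac{\Sigma^{-1}\phi_t}{n\,\omega(\phi_t)}.$$
Ordinary least squares is the case $\omega\equiv1$. Variance-weighted least squares uses
$$\omega^\star(\phi)=1+\operatorname{Var}_\phi(V^\star)/H.$$

## 3 Classification versus regression

### 3.1 A digit-based algorithm

The following algorithm is least-squares value iteration with one correction term, which is computed by classification. Its sample sizes are specified in Appendix B.

> **Algorithm 1: Value iteration with a digit correction**
>
> 1. Run value iteration with ordinary least squares to obtain $V^\circ$ with $\|V^\circ-V^\star\|_\infty\le1$.
> 2. For $O(\log H)$ shifts $u$, expand $V^\circ/H+u$ in binary. Estimate the next-state mean of each leading digit and of the remainder, each with its own design and weights.
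> 3. Combine the resulting confidence intervals into a linear estimate $G(\phi)$ of $P_\phi V^\circ$.
> 4. With a fresh ordinary least-squares operator $\widehat P$, run value iteration with the backup $V\mapsto G+\widehat P(V-V^\circ)$. Return the greedy policy.

### 3.2 Main results

**Theorem 1.** *Let $H$ exceed a universal constant, let $m=\lfloor\sqrt H\rfloor$, and let $d$ be any positive multiple of $m^2+m$. There is an anchor set $\mathcal K\subset\mathbb R^d$ with $\log K=O(\sqrt H\log H+\log d)$ such that the following hold for all $0<\varepsilon\le c/\sqrt d$.*

*(a) On every MDP in $\mathcal M(\mathcal K,\gamma)$, Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $0.99$ using $\widetilde O(dH^3/\varepsilon^2)$ samples.*

*(b) There is an MDP in $\mathcal M(\mathcal K,\gamma)$ with the following property. For every regression method of size $n\le c\,dH^{3.5}/\varepsilon^2$, with probability at least $1/20$, no $V$ with $\|V-V^\star\|_\infty\le\varepsilon$ gives an $\varepsilon$-optimal greedy policy for $r+\gamma\widehat PV$.*

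We record three consequences.

- *The loss occurs in the backup.* Part (b) includes $V=V^\star$. Regression fails even when it spends its whole budget on one backup of the optimal value function.
- *Variance weighting does not repair it.* The design and weights in (b) may depend on the true kernel, and hence on any pilot experiment.
- *Comparison with earlier bounds.* On these anchor sets, the earlier rates scale with $K$ [WYF21, CY20], which is exponential in $\sqrt H$, or with $d^2$ [Kit+23]. Part (a) attains the rate of a model with only $d$ anchors.

## 4 The largest possible gap

Our second result covers every anchor set.

**Theorem 2.** *For every anchor set $\mathcal K$, every $H\ge2$ and every $0<\varepsilon\le c/\sqrt d$,*
$$n^{\rm reg}(\mathcal K,\gamma,\varepsilon)\le\widetilde O\Big(\min\big\{\sqrt H,\ \sqrt d,\ \log K\big\}\Big)\cdot n^\star(\mathcal K,\gamma,\varepsilon).$$
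*The bound is achieved by least-squares value iteration with weights $1/\omega^\star$.*

Together, the two theorems give the following.

- *Sharpness in the horizon.* The largest ratio $n^{\rm reg}/n^\star$ over all anchor sets is $\sqrt H$, up to logarithmic factors.
- *Sharpness in the other parameters.* For $d=m^2+m$ in Theorem 1, the three terms of the minimum agree up to logarithms. None can be replaced by a smaller power.
- *When regression is safe.* If $K$ is polynomial in $d$, regression is optimal up to logarithms.

## 5 A glimpse of the proofs

- **Linear and quadratic noise profiles.** The cost of regression is a Gaussian width $\Gamma(\omega)$ that depends on the noise profile $\omega$. The variance of an indicator is at most its mean, which is *linear* in $\phi$. The variance of $V^\star$ is a concave *quadratic* function of $\phi$. Shifted binary digits reduce a backup to linear profiles only.
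- **The separating example.** We use $m$ levels with equally spaced values. Information about level $j$ comes from probes that mix it with another level $j'$. The strength of a probe is proportional to $|j-j'|$, and so is the standard deviation of $V^\star$ under it. Regression therefore gains nothing from the probes. Under a linear profile, however, the $i$-th quietest level has a quieter partner at distance $\Omega(i)$. The total cost then involves $\sum_i i^{-2}$ in place of $m$.
- **Why the gap stops at $\sqrt H$.** Up to a factor of two, $\omega^\star$ is a minimum of $O(\sqrt H)$ linear profiles. We show that every adaptive algorithm must pay for the worst linear profile.

## 6 Additional related literature

Optimal design for RL with a generative model appears in [LSW20], and its variance-weighted form in [Kit+23]. Designs that minimize Gaussian width were introduced for linear bandits in [KJKJ20]. Maiti, Xu and Jamieson [MXJ26] proved that this width is necessary for nonadaptive bandit algorithms, and that adaptive ones can beat it. For this reason, our minimax lower bound passes to a subset of the actions.

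Predicting the distribution of values was popularized by [BDM17], and [Far+24] reports large empirical gains from classification losses. On the other hand, several tabular and linear distributional updates yield the same means as their expected-value counterparts [LBC19]. The guarantees for likelihood-based losses in [Ayo+24, Wan+24] concern adaptation to small costs or small variances. In Theorem 1, regression already knows every variance.

We also borrow the total variance argument of [AMK13], recentering at a reference value function from [Sid+18], and shifted dyadic grids as used in [Cha98].

## 7 Discussion

With redundant anchors, the mean and variance of the next-state value omit useful information. Ignoring that information can cost a factor $\sqrt H$, and essentially no more. Several questions remain.

- *Other estimators.* Definition 2 does not cover ridge regression, weights that are nonlinear in $\phi(s,a)$, or targets that change between samples, as in Q-learning.
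- *Other regimes.* We have not determined the exact gap for $d\ll H$ or for $\varepsilon\gg d^{-1/2}$.
- *Computation.* Our results concern samples only. Algorithm 1 optimizes designs over all $K$ anchors.

## A Notation and preliminary lemmas

We write $|\cdot|$ for the Euclidean norm and $g$ for a standard Gaussian vector. A *design* is a probability measure $\mu$ on $\mathcal K$. For $\omega:\mathcal K\to[1,\infty)$, define
$$A_\omega(\mu)=\mathbb E_{\phi\sim\mu}\frac{\phi\phi^\top}{\omega(\phi)},\qquad \Gamma(\omega)=\min_\mu\Big(\mathbb E\max_{\phi\in\mathcal K}\frac{|\langle\phi,A_\omega(\mu)^{-1/2}g\rangle|}{\omega(\phi)}\Big)^2 .$$
The minimum is attained, because the objective diverges as $A_\omega(\mu)$ becomes singular. Let
$$\kappa=\sup\{\Gamma(\ell):\ \ell\text{ linear},\ 1\le\ell\le4H\text{ on }\mathcal K\}.$$

We use the following standard facts.

- **(F1)** [KW60] Some design, called the KW design for $\omega$, satisfies $\phi^\top A_\omega(\mu)^{-1}\phi\le d\,\omega(\phi)$ on $\mathcal K$.
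- **(F2)** [LT91] The expected seminorm of a centered Gaussian vector is monotone in its covariance. A $\sigma$-Lipschitz function of $g$ deviates from its mean by $t$, in a given direction, with probability at most $e^{-t^2/2\sigma^2}$. For $N$ such functions, $\mathbb E\max_i h_i\le\max_i\mathbb Eh_i+\sigma\sqrt{2\log N}$. Independent centered vectors satisfy $\mathbb E\|\sum_t x_t\|\le\sqrt{2\pi}\,\mathbb E\|\sum_t g_tx_t\|$.
- **(F3)** [Tro15, Theorem 5.1.1] Let $M$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$. Then $\mathbb E\|M\|\le2\|\mathbb EM\|+b\log d$. If $\mathbb EM=I$, then $M\succeq I/2$ with probability at least $1-de^{-1/(8b)}$.
- **(F4)** [AGM15, Chapters 1 and 6] For a convex body $Y\subset\mathbb R^k$, let $\mathsf w(Y)=\mathbb E\max_{y\in Y}\langle y,g\rangle$. Let $\operatorname{vr}(Y)$ be the radius of a ball of the same volume. Urysohn's inequality states that $\mathsf w(Y)\ge\operatorname{vr}(Y)\,\mathbb E|g|$. The reverse inequality, due to Figiel, Tomczak-Jaegermann and Pisier, gives a positive definite $T$ with $\det T=1$ and $\mathsf w(TY)\le C\log(1+k)\operatorname{vr}(Y)\,\mathbb E|g|$.
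- **(F5)** [BL76] A density proportional to $e^{-|x|^2/2}$ times a log-concave function has covariance at most $I$.

For every design, the $\mu$-average of $\phi^\top A_1(\mu)^{-1}\phi$ equals $d$. This observation and (F1) give
$$\kappa\ge\Gamma(1)\ge2d/\pi,\qquad \Gamma(\omega)\le d\min\{d,\,2\log(2K)\}.\tag{1}$$

Define $\theta^\star$ by $\langle\phi,\theta^\star\rangle=P_\phi V^\star$, and let $\|\theta\|_{\mathcal K}=\max_{\phi\in\mathcal K}|\langle\phi,\theta\rangle|$. Set $V_\theta(s)=\max_a\{r(s,a)+\gamma\langle\phi(s,a),\theta\rangle\}$ at nonterminal states and $V_\theta=V^\star$ at terminal states. Finally, let $\mathcal V=\{V_\theta:\|\theta-\theta^\star\|_{\mathcal K}\le2H\}$.

**Lemma 1.** *Let $\omega:\mathcal K\to[1,4H]$ and $n\ge Cd\log d$. There are anchors $\phi_1,\dots,\phi_n$, depending only on $\mathcal K,\omega,n$, for which the operator of Example 2 has the following properties.*

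*(a) If $f$ takes values in an interval of length $B$ and $\operatorname{Var}_\phi f\le v\,\omega(\phi)$ on $\mathcal K$, then*
$$\mathbb E\max_{\phi\in\mathcal K}\frac{|(\widehat P-P)_\phi f|}{\omega(\phi)}\le C\sqrt{\frac{\Gamma(\omega)}n\Big(v+\frac{B^2d\log d}n\Big)}.$$

*(b) If $\eta\in(0,1)$ and $n\ge Cd^2H^3\log(dH/\eta)$, then with probability at least $0.999$,*
$$|\widehat P_\phi V-\widehat P_\phi V'-P_\phi(V-V')|\le\frac{\|V-V'\|_\infty}{8H}+\eta\quad\text{for all }V,V'\in\mathcal V,\ \phi\in\Phi.\tag{2}$$

*Proof.* Let $\mu$ be the average of the KW design and a design attaining $\Gamma(\omega)$. By (F3), some realization of $n$ draws from $\mu$ has $\Sigma\succeq A_\omega(\mu)/2$. Fix it. Then
$$|\Sigma^{-1/2}\phi|^2\le4d\,\omega(\phi)\ \text{ on }\mathcal K,\qquad \mathbb E\max_{\phi\in\mathcal K}\frac{|\langle\Sigma^{-1/2}\phi,g\rangle|}{\omega(\phi)}\le2\sqrt{\Gamma(\omega)}.$$
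Put $u_t=\Sigma^{-1/2}\phi_t/\omega(\phi_t)$, so that $|u_t|^2\le4d$ and $\frac1n\sum_t\omega(\phi_t)u_tu_t^\top=I$. With $\xi_t=f(s_t)-P_{\phi_t}f$, we have
$$(\widehat P-P)_\phi f=\langle\Sigma^{-1/2}\phi,\zeta\rangle,\qquad\zeta=\frac1n\sum_t\xi_tu_t.$$

For (a), symmetrize $\zeta$ by (F2). Given the samples, the symmetrized vector is Gaussian with covariance $M/n$, where $M=\frac1n\sum_t\xi_t^2u_tu_t^\top$. Since $\mathbb EM\preceq vI$, (F3) gives $\mathbb E\|M\|\le2v+4dB^2(\log d)/n$. Covariance monotonicity proves (a).

For (b), first fix $f$. Hoeffding's inequality and a net of the sphere give $|\zeta|\le C\|f\|_\infty\sqrt{(d+x)/n}$ with probability $1-e^{-x}$. In addition, $|\zeta|\le2\|f\|_\infty$ always, and $|\Sigma^{-1/2}\phi|\le4\sqrt{dH}$ on $\Phi$.

The map $\theta\mapsto V_\theta$ is 1-Lipschitz from $\|\cdot\|_{\mathcal K}$ to $\|\cdot\|_\infty$. Hence $\mathcal V$ has a net of precision $\eta/(20\sqrt{dH})$ and log-cardinality $O(d\log(dH/\eta))$. A union bound proves (2) without the term $\eta$ for all pairs in the net. By the deterministic bound on $|\zeta|$, passing to arbitrary pairs costs at most $\eta$. ∎

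**Lemma 2.** *Let $0<\beta\le1/(2H)$. Suppose $\widehat P$ maps each $V\in\mathcal V$ to a linear function of $\phi$, satisfies (2) with $\eta=\beta/(4H)$, and obeys*
$$|\widehat P_\phi V^\star-P_\phi V^\star|\le\beta\,\omega^\star(\phi)\quad\text{on }\mathcal K.\tag{3}$$
*Start at $\theta_0=0$ and iterate $\langle\phi,\theta_{k+1}\rangle=\widehat P_\phi V_{\theta_k}$ for $T=\lceil CH\log(H/\beta)\rceil$ steps. Then $V=V_{\theta_T}$ is within $24\beta H$ of $V^\star$, and every greedy policy $\widehat\pi$ for $r+\gamma\widehat PV$ is $24\beta H$-optimal.*

*Proof.* Since $\omega^\star$ is concave, (3) holds on $\Phi$. Also, $\omega^\star\le H$. If $\|\theta_k-\theta^\star\|_{\mathcal K}\le2H$, then (2) and (3) give
$$\|\theta_{k+1}-\theta^\star\|_{\mathcal K}\le2\gamma H+\tfrac14+\eta+\beta H\le2H.$$
Thus all iterates lie in $\mathcal V$. By (2), the distances $\delta_k=\|V_{\theta_{k+1}}-V_{\theta_k}\|_\infty$ satisfy $\delta_{k+1}\le(1-\frac7{8H})\delta_k+\eta$, so $\delta_T\le\beta/2$.

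Let $x=\|V-V^\star\|_\infty$ and $\varsigma=\beta+x/(8H)$. We obtain
$$r+\gamma PV-V(s)\le\beta\omega^\star+\varsigma\ \text{ for all }a,\qquad V(s)-r-\gamma PV\le\beta\omega^\star+\varsigma\ \text{ for }a=\widehat\pi(s).\tag{4}$$
At terminal states these inequalities hold trivially, with $\omega^\star=1$.

Put $\operatorname{gap}=V^\star(s)-Q^\star(s,a)$. From $\gamma PV^\star=V^\star(s)-r-\operatorname{gap}$ we get $(PV^\star)^2\ge V^\star(s)^2-2H(1+\operatorname{gap})$. Therefore the function $U=\beta\,(4H-(V^\star)^2/H)$, which lies in $[0,4\beta H]$, satisfies
$$\beta\omega^\star\le U(s)-\gamma PU+\operatorname{gap}/2.$$
The discounted sum of gaps along a policy $\pi$ equals $V^\star-V^\pi$. Summing (4) along $\pi^\star$ and $\widehat\pi$, respectively, gives
$$V^\star-V\le U+H\varsigma,\qquad V-V^{\widehat\pi}\le U+H\varsigma+\tfrac12(V^\star-V^{\widehat\pi}).$$
Hence $|V-V^\star|\le U+H\varsigma$ and $V^\star-V^{\widehat\pi}\le4(U+H\varsigma)$. The first bound gives $x\le5\beta H+x/8$, so $x\le6\beta H$. The second is then at most $23\beta H$. ∎

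## B Analysis of the separation (Proof of Theorem 1)

### B.1 Proof of Theorem 1

Write $d=L(m^2+m)$. The anchor set consists of $L$ copies of one block, placed in orthogonal subspaces. A block has orthonormal basis $\{e_j\}\cup\{f_{jk}\}$ with $j,k\in\{1,\dots,m\}$.

Let $\mathcal N$ be a symmetric $(2H)^{-1/2}$-net of the unit sphere of $\mathbb R^m$ that contains the cube $\{\pm m^{-1/2}\}^m$ and has $\log|\mathcal N|=O(m\log H)$. The anchors of a block are
$$\text{controls: }\ c_j(u)=e_j+\frac1{\sqrt m}\sum_ku_kf_{jk}\ \ (u\in\mathcal N),\qquad\text{probes: }\ \frac{e_j+e_{j'}}2\pm\frac{|j-j'|}{\sqrt m}f_{jk}\ \ (j'\ne j).$$
The bound on $\log K$ is immediate. We need three lemmas, proved in Appendices B.2–B.4.

**Lemma 3.** *This anchor set has $\kappa\le Cd\log d$.*

**Lemma 4.** *For any anchor set, any $f:\mathcal S\to[0,1]$ and any $\beta\in(0,1]$, a total of $\widetilde O(\kappa H/\beta^2)$ samples suffice to find, with probability at least $0.999$, a linear function $G_f$ with*
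$$|G_f(\phi)-P_\phi f|\le\beta\,(\operatorname{Var}_\phi f+1/H)\quad\text{on }\mathcal K.$$

**Lemma 5.** *This anchor set satisfies part (b) of Theorem 1.*

It remains to deduce part (a).

In step 1 of Algorithm 1, use $\omega\equiv1$ and $\widetilde O(\kappa H^4+d^2H^3)$ samples. Lemma 1 with $v=H^2$ and Markov's inequality verify the hypotheses of Lemma 2 with parameter $1/(24H)$. Hence $\|V^\circ-V^\star\|_\infty\le1$.

In steps 2 and 3, apply Lemma 4 to $f=V^\circ/H$ with $\beta=\varepsilon/(72H)$, and set $G=HG_f$. Since $\operatorname{Var}_\phi V^\circ\le2\operatorname{Var}_\phi V^\star+2$, we have $|G(\phi)-P_\phi V^\circ|\le2\beta\omega^\star(\phi)$.

In step 4, use $\widetilde O(\kappa/\beta^2+d^2H^3)$ fresh samples. Lemma 1 gives (2) and $|(\widehat P-P)(V^\star-V^\circ)|\le\beta$. The corrected backup has the same increments as $\widehat P$, so it satisfies the hypotheses of Lemma 2 with parameter $3\beta$. Its greedy policy is therefore $\varepsilon$-optimal.

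We used five events, each of which fails with probability at most $0.001$. The total cost is $\widetilde O(\kappa H^3/\varepsilon^2+\kappa H^4+d^2H^3)$. This is $\widetilde O(dH^3/\varepsilon^2)$ by Lemma 3, because $H\le2d$ and $\varepsilon\le d^{-1/2}$. ∎

### B.2 Proof of Lemma 3

Fix a linear $\ell$ with $1\le\ell\le4H$ on $\mathcal K$. Within a block, let $\ell_j=\ell(e_j)\ge1$, and let $\Pi_j$ project onto $\operatorname{span}\{f_{jk}\}_k$.

**The design.** Define
$$R_j=\max\big(\{1\}\cup\{|j-j'|:\ell_{j'}\le\ell_j\}\big).$$
If $\ell_j$ is the $i$-th smallest value, then $i\le2R_j+1\le3R_j$. Hence $\sum_jR_j^{-2}\le9\sum_ii^{-2}<15$.

If some $j'\ne j$ has $\ell_{j'}\le\ell_j$, choose one at distance $R_j$ and let $\mu_j$ be uniform on the $2m$ probes indexed by $(j,j')$. Otherwise let $\mu_j$ be uniform on the controls $c_j(u)$ with $u$ in the cube.

In both cases the support consists of pairs $y\pm z$ with $\ell(y)\le\ell_j$. As $\ell$ is positive at both points, $\ell(y\pm z)\le2\ell_j$. The average of $zz^\top$ is $R_j^2\Pi_j/m^2$. Therefore
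$$A_\ell(\mu_j)\succeq\frac{R_j^2}{2m^2\ell_j}\Pi_j.$$

Give mass $1/2$ to the KW design and mass $1/(2L)$ to each block. Within a block, mix the $\mu_j$ with weights proportional to $R_j^{-2}$. The resulting matrix $A$ satisfies $A\succeq\Pi_j/(60Lm^2\ell_j)$ for every level. Thus $\xi=A^{-1/2}g$ has $\operatorname{Cov}(\Pi_j\xi)\preceq60Lm^2\ell_j\Pi_j$. Taking the maximum over all $Lm$ levels, (F2) gives
$$\mathbb E\max_j\frac{|\Pi_j\xi|}{\sqrt{m\ell_j}}\le\sqrt{60Lm}\,\big(\sqrt m+\sqrt{2\log d}\big)\le C\sqrt{d\log d}.\tag{5}$$

**The controls.** For some $b\ge0$ and unit vector $u^*$,
$$\ell(c_j(u))=\ell_j-b\langle u,u^*\rangle=\ell_j-b+\tfrac b2|u-u^*|^2.$$
Let $\bar u\in\mathcal N$ be closest to $u^*$. Then $b\le2b\langle\bar u,u^*\rangle=\ell(c_j(-\bar u))-\ell(c_j(\bar u))\le4H$. Evaluating the last display at $\bar u$ now gives $\ell_j-b\ge1-b/(4H)\ge0$. Consequently, for $u\in\mathcal N$,
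$$\ell(c_j(u))\ge\tfrac14\ell_j|u-u^*|^2\ge\tfrac1{16}\ell_j|u-\bar u|^2.$$
Since also $\ell(c_j(u))\ge\ell(c_j(\bar u))\ge1$, we get
$$\frac{|\langle c_j(u),\xi\rangle|}{\ell(c_j(u))}\le\frac{|\langle c_j(\bar u),\xi\rangle|}{\ell(c_j(\bar u))}+\frac{4|\Pi_j\xi|}{\sqrt{m\ell_j}}.$$

The last term is controlled by (5). The probes and the points $c_j(\bar u)$ number at most $3d^2$. For each of them, $\langle\phi,\xi\rangle/\ell(\phi)$ has variance at most $2d$ by (F1). Their expected maximum is thus $O(\sqrt{d\log d})$ as well. ∎

### B.3 Proof of Lemma 4

The procedure makes $O(\log^3H)$ calls to Lemma 1(a), each with fresh samples. We enlarge every sample size by a factor $O(\log^6H)$. By Markov's inequality, all the error bounds below then hold together with probability at least $0.999$. If a step is ever undefined, the procedure stops with an arbitrary output.

**Step 1: probabilities.** Let $e:\mathcal S\to[0,1]$ and $p(\phi)=P_\phi e$. Let $t\in[1/H,1]$ be a power of two, and let $\alpha\le1/16$. We construct confidence intervals for $p$ using $\widetilde O(\kappa/(\alpha^2t))$ samples.

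For $t_i=2^{-i}\ge t$, we maintain a known linear function $q_i$, starting from $q_0=1$, such that
$$\max\{p,t_i\}\le q_i\le2(p+t_i)\quad\text{on }\mathcal K.$$
Then $\ell=q_i/t_i$ lies in $[1,4H]$, and $\operatorname{Var}_\phi e\le p\le t_i\ell$. By Lemma 1(a) and (1), $\widetilde O(\kappa/(\alpha^2t_i))$ samples give a linear $\widehat p_i$ with $|\widehat p_i-p|\le\alpha q_i$.

Set $q_{i+1}=\widehat p_i+q_i/16+t_{i+1}$. This preserves the invariant, because
$$p+t_{i+1}\le q_{i+1}\le p+q_i/8+t_{i+1}\le2(p+t_{i+1}).$$
At $t_i=t$, the interval $\widehat p_i\pm\alpha q_i$ has length at most $4\alpha(p+t)$. Repeat the construction for $1-e$ and intersect the two intervals for $p$. At every anchor, the result contains $p$ and has length at most
$$4\alpha\big(\min\{p,1-p\}+t\big).\tag{6}$$

**Step 2: digits.** Let $J=\lfloor\log_4H\rfloor$, let $N\in\{J+2,J+3\}$ be odd, and put $\alpha=\beta/(48N^3)$. For each shift $u\in\{0,1/N,\dots,(N-1)/N\}$, write
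$$f+u=\sum_{k=0}^J2^{-k}b_{u,k}+2^{-J}\rho_u,\qquad b_{u,k}=\lfloor2^k(f+u)\rfloor\bmod2,\quad0\le\rho_u<1.$$
Apply Step 1 to $b_{u,k}$ with $t=4^{k-J}$ and accuracy $\alpha2^{-k}$. Apply it to $\rho_u$ with $t=1$ and accuracy $\alpha2^{-J}$. Each application costs $\widetilde O(\kappa H/\alpha^2)$ samples. Adding the intervals with the coefficients above and subtracting $u$ gives one interval for $P_\phi f$ per shift.

**Step 3: a good shift.** Fix $\phi\in\mathcal K$, and let $\sigma^2=\operatorname{Var}_\phi f$. Because $N$ is odd, $2^ku\bmod1$ runs through all multiples of $1/N$. So for each $k$, at most one shift puts $2^k(P_\phi f+u)$ at distance less than $1/(2N)$ from an integer. Since $N>J+1$, some shift avoids this for every $k$.

For that shift, Chebyshev's inequality shows that $b_{u,k}$ differs from a constant with probability at most $4N^24^k\sigma^2$. By (6), the interval for $P_\phi f$ has length at most
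$$\sum_{k=0}^J4\alpha4^{-k}\big(4N^24^k\sigma^2+4^{k-J}\big)+8\alpha4^{-J}\le48\alpha N^3(\sigma^2+1/H).$$
Let $G_f$ be any linear function lying in the intervals of all shifts at all anchors. One exists, namely $\phi\mapsto P_\phi f$, and any such function has the required accuracy. ∎

### B.4 Proof of Lemma 5

**The MDP.** Let $\Delta=H/(m+1)$ and $\tau=700\varepsilon/(H\Delta)\le1/H$. Each block has states $1,\dots,m$. All blocks share two terminal states, $0$ and $m+1$, with rewards $0$ and $1$. Set
$$\Psi e_j=\tfrac12(\delta_{j+1}+\delta_{j-1}),\qquad\Psi f_{jk}=\tfrac\tau2(\delta_{j+1}-\delta_{j-1}).$$
At state $j$, the action $a\in\{\pm1\}^m$ has feature $c_j(a/\sqrt m)$ and reward $j/(m+1)-\gamma\tau\Delta\in[0,1]$. Every remaining anchor is assigned to all actions of its own unreachable state.

The Bellman equation gives $V^\star(j)=j\Delta$. An action with a fraction $x$ of negative entries has gap $2\gamma\tau\Delta x\ge\tau\Delta x$.

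**The noise.** Put $R(\phi)=1$ for controls and $R(\phi)=|j-j'|$ for probes. The $f$-coordinates of any anchor have squared norm $R(\phi)^2/m$.

When $\tau=0$, the next state has the law of $\frac{j+j'}2+\epsilon\frac{j-j'}2+\epsilon'$, where $\epsilon,\epsilon'$ are independent uniform signs and $j'=j$ for a control. This law has variance at least $R^2/4$ and kurtosis at most $2$. Our choice of $\tau$ changes each probability by a relative amount of at most $2\tau\sqrt m\le0.01$. Thus the kernel is valid, and under each anchor $V^\star$ has variance at least $R^2\Delta^2/5$ and kurtosis at most $3$.

**One coefficient.** Condition on the design and the weights. Consider a block whose anchors receive at most $n/L$ samples. For a coordinate $i=(j,k)$ of this block, let
$$Z_i(V)=\sum_t\lambda_{t,i}V(s_t),\qquad v_i^2=\sum_t\lambda_{t,i}^2R(\phi_t)^2,\qquad I_i=\sum_t\frac{\phi_{t,i}^2}{R(\phi_t)^2}.$$
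A greedy action at state $j$ has $a_k=-1$ whenever $Z_i(V)<0$.

Since $\sum_t\lambda_{t,i}\phi_{t,i}=1$, Cauchy–Schwarz gives $v_i^2\ge1/I_i$. Moreover, $\sum_iI_i\le n/(Lm)$. Call $i$ *weak* if $I_i\le40n/(Lm^3)$. At most $m^2/40$ coordinates of the block are not weak. Assume that
$$n\le\frac{Lm^3}{10^7\tau^2},$$
where the right side has order $dH^{3.5}/\varepsilon^2$. Then every weak coordinate has $v_i\ge500\tau$.

Fix a weak $i$. By unbiasedness, $Y=Z_i(V^\star)-\tau\Delta$ is centered. Its variance satisfies $\sigma^2\ge\Delta^2v_i^2/5$, so $2\tau\Delta\le0.01\sigma$. Independence gives $\mathbb EY^4\le3\sigma^4$, and Hölder's inequality then gives $\mathbb E|Y|\ge\sigma/\sqrt3$. Hence
$$0.288\sigma\le\mathbb E\max\{-Y,0\}\le0.02\sigma+\sigma\sqrt{\mathbb P(Y<-0.02\sigma)},$$
so $\mathbb P(Y<-0.02\sigma)\ge0.071$.

To handle all $V$ at once, let $Y_s=\sum_t\lambda_{t,i}\big(\mathbf 1\{s_t=s\}-\mathbb P(s_t=s)\big)$. Whenever $\|V-V^\star\|_\infty\le\varepsilon$,
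$$Z_i(V)\le Y+2\tau\Delta+\varepsilon\sum_s|Y_s|.$$
At most $d$ states are reachable, so $\mathbb E\sum_s|Y_s|\le\sqrt d\,v_i$. Since $\varepsilon\le c/\sqrt d$, the last term exceeds $0.01\sigma$ with probability at most $0.005$. Therefore the event
$$E_i=\{Z_i(V)<0\text{ for all }V\text{ with }\|V-V^\star\|_\infty\le\varepsilon\}$$
has probability at least $0.066$.

**From signs to policy loss.** Let $\nu$ be the probability vector with $\nu_j\propto\sin\frac{\pi j}{m+1}$. It satisfies $\nu_j\le2/m$. Put
$$X=\sum_{j,k}\frac{\nu_j}m\mathbf 1\{E_{(j,k)}\}\in[0,1].$$
The weak coordinates carry weight at least $0.95$. Hence $\mathbb EX\ge0.06$, and $\mathbb P(X>0.01)\ge1/20$.

Let $\widehat\pi$ be greedy for some $V$ with $\|V-V^\star\|_\infty\le\varepsilon$. Its loss $D=V^\star-V^{\widehat\pi}\ge0$ vanishes at the terminal states and satisfies
$$D(j)\ge\operatorname{gap}(j,\widehat\pi(j))+\gamma(1-\tau)\frac{D(j-1)+D(j+1)}2.$$
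Averaging against $\nu$ gives
$$\Big(1-\gamma(1-\tau)\cos\frac\pi{m+1}\Big)\sum_j\nu_jD(j)\ge\tau\Delta X.$$
The factor on the left is at most $1/H+\tau+\pi^2/(2H)\le7/H$. Thus $\max_jD(j)\ge100\varepsilon X$, which exceeds $\varepsilon$ when $X>0.01$. ∎

## C Analysis of variance-weighted regression (Proof of Theorem 2)

### C.1 Proof of Theorem 2

Let $\Lambda=1+\log d$. We need two lemmas, proved in Appendices C.2 and C.3.

**Lemma 6.** *For every MDP in $\mathcal M(\mathcal K,\gamma)$,*
$$\Gamma(\omega^\star)\le C\kappa\min\{\sqrt H,\ \sqrt d+\log H,\ \log K\}.$$

**Lemma 7.** *If $\varepsilon\le cH/\Lambda^2$, then $n^\star\ge c\,\kappa H^3/(\varepsilon^2\Lambda^9)$.*

Apply Lemma 1 with $\omega=\omega^\star$, $f=V^\star$ and $v=B=H$. Markov's inequality and Lemma 2 with $\beta=\varepsilon/(24H)$ show that least-squares value iteration succeeds with probability at least $0.99$ once
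$$n\ge C\Big(\frac{\Gamma(\omega^\star)H^3}{\varepsilon^2}+d^2H^3\log\frac{dH}\varepsilon\Big).$$
For $\varepsilon\le c/\sqrt d$, the second term is $\widetilde O(\kappa H^3/\varepsilon^2)$ by (1), and Lemma 7 applies. Lemmas 6 and 7 now give the theorem. ∎

### C.2 Proof of Lemma 6

The bound involving $\log K$ follows from (1).

Let $\mathcal C$ be the set of multiples of $\sqrt H$ in $[0,H]$, so $|\mathcal C|\le2\sqrt H$. For $y\in\mathcal C$, define
$$\ell_y(\phi)=1+\frac{P_\phi(V^\star-y)^2}H=\omega^\star(\phi)+\frac{(P_\phi V^\star-y)^2}H.$$
Each $\ell_y$ is linear with values in $[1,4H]$, and $\omega^\star\le\min_y\ell_y\le2\omega^\star$. Let $\mu_y$ attain $\Gamma(\ell_y)\le\kappa$. Put $A_y=A_{\ell_y}(\mu_y)$ and $h_y(\xi)=\max_{\phi\in\mathcal K}|\langle\phi,\xi\rangle|/\ell_y(\phi)$.

Suppose $\mu$ gives weight at least $1/2$ to the KW design for $\omega^\star$, and let $\xi=A_{\omega^\star}(\mu)^{-1/2}g$. Each $h_y(\xi)$ is $\sqrt{2d}$-Lipschitz in $g$, so (F2) gives
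$$\sqrt{\Gamma(\omega^\star)}\le2\max_y\mathbb Eh_y(\xi)+4\sqrt{d\log|\mathcal C|}.\tag{7}$$

First, spread the other half of $\mu$ evenly over the $\mu_y$. Then $A_{\omega^\star}(\mu)\succeq A_y/(2|\mathcal C|)$, so $\mathbb Eh_y(\xi)\le\sqrt{2|\mathcal C|\kappa}$. By (7) and (1), $\Gamma(\omega^\star)\le C\kappa\sqrt H$.

Second, take $\mu$ to be the KW design itself, and choose coordinates in which $A_{\omega^\star}(\mu)=I$. Then $|\phi|^2\le d\,\ell_y(\phi)$ on $\mathcal K$, so $\operatorname{tr}A_y\le d$. Let $\Pi$ project onto the eigenvectors of $A_y$ with eigenvalue above $d/\sqrt\kappa$. It has rank at most $\sqrt\kappa$, and $I-\Pi\preceq(d/\sqrt\kappa)A_y^{-1}$. Hence
$$\mathbb Eh_y(g)\le\sqrt d\,\mathbb E|\Pi g|+\mathbb Eh_y((I-\Pi)g)\le2\sqrt{d\sqrt\kappa}.$$
By (7) and (1), $\Gamma(\omega^\star)\le C(d\sqrt\kappa+d\log H)\le C\kappa(\sqrt d+\log H)$. ∎

### C.3 Proof of Lemma 7

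**Step 1: a family of MDPs.** Let $\ell$ be linear with $1\le\ell\le H/2$ on $\mathcal K$. The set $X=\{\phi/\ell(\phi):\phi\in\Phi\}$ is the convex hull of the rescaled anchors. Put
$$\Theta=\{\theta:|\langle\theta,x\rangle|\le\tfrac14\text{ on }X\},\qquad p=\frac{2\ell-1}{H-1}\in[\ell/H,\,1].$$

The MDP has a hub state with reward $1/2$, terminal states with rewards $1$ and $0$, and unreachable states carrying the anchors. For $\theta\in\Theta$, a pair with feature $\phi$ moves to the hub with probability $1-p(\phi)$. It moves to the two terminal states with probabilities $p(\phi)/2\pm\langle\theta,\phi\rangle/H$, each at least $p(\phi)/4$.

Since $1-\gamma+\gamma p=2\ell/H$, playing $\phi$ at the hub has value
$$\frac H2+\frac{\gamma H}2\Big\langle\theta,\frac\phi{\ell(\phi)}\Big\rangle.\tag{8}$$
Bounding relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}(P^\theta_\phi\,\|\,P^{\theta'}_\phi)\le\frac{8\langle\theta-\theta',\phi\rangle^2}{H\ell(\phi)}\qquad(\theta,\theta'\in\Theta).\tag{9}$$

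**Step 2: bounded dimension.** Take $\ell\equiv1$, and choose $\theta_0$ so that $\langle\theta_0,\cdot\rangle$ has range $[-1,1]$ on $\Phi$. Give the hub two actions attaining $\pm1$. By (8), an $\varepsilon$-optimal policy distinguishes the two parameters $\pm(4\varepsilon/H)\theta_0$. The chain rule, (9) and Pinsker's inequality give $n^\star\ge cH^3/\varepsilon^2$. As $\kappa\le d^2$, we may now assume that $d$ exceeds a large universal constant.

**Step 3: a poorly observed subspace.** Choose a linear $\ell_0$ with values in $[1,4H]$ and $\Gamma(\ell_0)\ge\kappa/2$. Set
$$\ell=1+(\ell_0-1)\frac{H/2-1}{4H-1}.$$
Then $1\le\ell\le H/2$ and $\ell_0/8\le\ell\le\ell_0$. Thus $w=\sqrt{\Gamma(\ell)}$ satisfies $w^2\ge\kappa/16$.

Choose coordinates in which an optimal design for $\ell$ has $A_\ell(\mu)=I$. Let $h$ be the support function of $\operatorname{conv}(\pm X)$, and let $x(g)=\nabla h(g)$. The matrix $B=\mathbb E[x(g)g^\top]$ is the Hessian at $0$ of the convex function $y\mapsto\mathbb Eh(y+g)$. Hence $B\succeq0$, and $\operatorname{tr}B=\mathbb Eh(g)=w$.

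Moving design mass toward an anchor $\phi$ changes the width at rate $\frac12\big(w-\phi^\top B\phi/\ell(\phi)\big)$. Optimality therefore gives $\phi^\top B\phi\le w\,\ell(\phi)$ on $\mathcal K$, and by convexity on $\Phi$.

Let $b_1\ge\dots\ge b_d$ be the eigenvalues of $B$. Since $\sum_{i\le d}1/i\le\Lambda$, some $i$ has $ib_i\ge w/\Lambda$. If $E$ is spanned by the top $i$ eigenvectors, then
$$|\Pi_E\phi|^2\le i\Lambda\,\ell(\phi)\quad\text{on }\Phi.\tag{10}$$
It follows that $w/\Lambda\le\mathbb E\langle\Pi_Ex(g),\Pi_Eg\rangle\le i\sqrt\Lambda$. In particular, $i\ge c\sqrt d/\Lambda^{3/2}$.

Fix $x_0\in X$, and let $F=E\cap x_0^\perp$, which has dimension $k\ge i/2$.

**Step 4: a wide action set inside a small ball.** The convex body $Y=\Pi_FX$ contains $0$, so $\Pi_Fx(g)\in Y-Y$. For every positive definite $T$ on $F$ with $\det T=1$,
$$2\,\mathsf w(TY)\ge\mathbb E\langle T\Pi_Fx(g),\Pi_Fg\rangle\ge b_i\operatorname{tr}T\ge kb_i\ge\frac w{2\Lambda}.$$
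With $a=\mathbb E|\Pi_Fg|\asymp\sqrt k$, the reverse Urysohn inequality gives $a\operatorname{vr}(Y)\ge cw/\Lambda^2$.

Let $\mathbb B\subset F$ be the centered ball of radius $\rho=w/a$. Since $\mathsf w(Y)\le w$, Urysohn's inequality gives $\operatorname{vr}(Y+\mathbb B)\le2\rho$. The function $y\mapsto\operatorname{vol}(Y\cap(y+\mathbb B))$ is supported on $Y+\mathbb B$ and integrates to $\operatorname{vol}(Y)\operatorname{vol}(\mathbb B)$. So some $y_0$ has
$$\operatorname{vr}\big(Y\cap(y_0+\mathbb B)\big)\ge\operatorname{vr}(Y)/2.$$
Applying Urysohn's inequality once more, we find a finite set $Y'\subset Y\cap(y_0+\mathbb B)$ with
$$W:=\mathsf w(Y')\ge cw/\Lambda^2,\qquad W/\rho\ge c\sqrt i/\Lambda^2\ge10.\tag{11}$$
The last inequality holds because $d$ is large. For each $y\in Y'$, give the hub one action $\phi\in\Phi$ with $\Pi_F\phi/\ell(\phi)=y$.

**Step 5: information.** Let $z$ be a standard Gaussian vector in $F$, conditioned on the convex event $\{h(z)\le10w\}$. This event has probability at least $0.9$. Put $\theta=\tau z$ with $\tau=16\varepsilon/(HW)$. The assumption $\varepsilon\le cH/\Lambda^2$ ensures that $\theta\in\Theta$.

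Consider an algorithm that makes $n$ queries and succeeds with probability $0.99$. Let $\mathcal I$ be the mutual information between $z$ and its transcript, including its internal randomness. Each likelihood factor is affine in $z$, so every posterior has covariance at most $I$ by (F5). Apply (9) with $\theta'$ equal to the posterior mean, and use (10) and the chain rule. This gives
$$\mathcal I\le8n\tau^2i\Lambda/H.\tag{12}$$

Let $\widehat y\in Y'$ correspond to the action returned at the hub. By (8), success implies
$$\langle\widehat y-y_0,z\rangle\ge\max_{y\in Y'}\langle y-y_0,z\rangle-W/4.$$
By (F2) and (11), the maximum is below $W/2$ with probability at most $e^{-12.5}/0.9$. Thus the event $\{\langle\widehat y-y_0,z\rangle\ge W/4\}$ has probability at least $1/2$.

If $\widehat y$ were independent of $z$, this event would have probability at most $e^{-W^2/(32\rho^2)}/0.9$. Data processing and (11) give
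$$\mathcal I\ge\frac12\Big(\frac{W^2}{32\rho^2}+\log0.9\Big)-\log2\ge\frac{W^2}{128\rho^2}\ge\frac{c\,i}{\Lambda^4}.$$
Comparing with (12), we conclude that
$$n\ge\frac{cH}{\tau^2\Lambda^5}\ge\frac{c\,\kappa H^3}{\varepsilon^2\Lambda^9}.\qquad∎$$
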